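# Convergence and freezing of posteriors for log Gaussian Cox processes with an intrinsic autoregression prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider log Gaussian Cox processes on an $N\times N$ grid over the unit square. The log intensity is Besag's first-order intrinsic autoregression, with free boundary, flat level and unknown scale $\sigma$. This prior has no pointwise limit under grid refinement. We prove that, for every fixed pattern of $n\ge1$ distinct points in the interior of the window and every proper prior on $\sigma$, the joint posterior of $\sigma$ and the intensity measure nevertheless converges as $N\to\infty$. The limit has a phase transition at $\sigma_c=\sqrt{8\pi}$. Above $\sigma_c$ the posterior intensity is purely atomic and, for a constant baseline, the likelihood is exactly proportional to $\sigma^{1-n}$ whatever the positions of the points. One duplicated point drives all posterior mass into this phase, provided the prior charges it. The main tool is a Harnack inequality for the likelihood.

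*Keywords:* Bayesian inference, discretization, freezing, Gaussian free field, intrinsic autoregression, log Gaussian Cox process.

## 1 Introduction

A log Gaussian Cox process (LGCP; Møller, Syversveen and Waagepetersen, 1998) is usually fitted on a grid, and one wants to know whether the posterior settles down as the grid is refined. Waagepetersen (2004) proved that it does when the grid values are those of a continuous homogeneous Gaussian field and the hyperprior has compact support. Simpson et al. (2016) obtained rates under additional smoothness. Both arguments compare the grid model with an exact model whose field has point values. No such exact model exists for the standard lattice prior of spatial statistics, the first-order intrinsic autoregression of Besag, York and Mollié (1991). Its variance diverges under refinement, and its limit, the de Wijs process or Gaussian free field, is only a generalized function (Besag and Mondal, 2005).

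This paper determines the limit of the posterior under that prior, for fixed data on a square lattice. For distinct interior points, the marginal likelihood converges at every value of $\sigma$, and above $\sigma_c=\sqrt{8\pi}$ it is an explicit transform of its critical value (Theorem 1). The joint posterior converges for all proper priors on $\sigma$ and for some improper ones (Theorem 2). A tie in the data forces the posterior above $\sigma_c$ if the prior allows it (Theorem 3). Standardizing the prior by its generalized variance makes the posterior forget the positions of distinct points altogether (Corollary 1). No rates of convergence are obtained, and we do not treat an added unstructured cell effect.

The closest earlier work is in probability and physics. Below $\sigma_c$ the limiting likelihood is a correlation function of Liouville type. David et al. (2016) constructed such functions on the sphere by integrating out the level and applying a Cameron–Martin shift, and we borrow both steps. The shifted integral diverges for $\sigma\ge\sigma_c$, so that construction does not reach this range. For zero boundary values, the exponential of the lattice field is known to converge in law in all regimes (Rhodes and Vargas, 2014; Biskup and Louidor, 2018; Biskup, Gufler and Louidor, 2024), and we use these theorems. Biskup and Louidor (2018) also prove a local limit theorem for the position of the maximum. The two-point case of our freezing formula was predicted by a replica calculation in Cao et al. (2017, equation (14)).

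Convergence in law does not give convergence of posteriors, since the data specify $n$ single cells, an event of probability of order $N^{-2n}$. What is needed is a local limit theorem for any number of points, a bound that is uniform in $\sigma$, and control of the free boundary. These are supplied by Lemmas 4, 5 and 2 respectively.

## 2 Posterior for LGCPs with an intrinsic autoregression prior

Divide $S=[0,1]^2$ into $N^2$ equal square cells $C_v$ with centres $\bar v$, where $v\in V_N=\{1,\dots,N\}^2$. Functions on $V_N$ are regarded as step functions on $S$. Let $L$ be the nearest-neighbour graph Laplacian, so that $\langle y,Ly\rangle=\sum_{u\sim v}(y_u-y_v)^2$. The intrinsic autoregression $Y$ has the improper density
$$
\sigma^{-(N^2-1)}\exp\{-\langle y,Ly\rangle/(2\sigma^2)\}.
$$
Equivalently, $Y=\theta+\sigma\varphi$, where $\theta$ has a flat prior and $\varphi$ is centred Gaussian with covariance $G_N$, the pseudo-inverse of $L$.

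The window $W\subseteq S$ is closed, has non-empty interior, and its boundary has Lebesgue measure zero. The case $W=S$ is allowed. Given a continuous baseline $f:W\to(0,\infty)$, the data are Poisson with intensity measure
$$
\mu_N(\mathrm ds)=f(s)e^{Y(s)}\,\mathrm ds,\qquad s\in W .
$$
Put $P_N=\mu_N/\mu_N(W)$. The observed points $x=(\xi_1,\dots,\xi_n)$, $n\geq1$, are always assumed to lie in the interior of $W$.

We integrate out $\theta$ using $\int\exp(n\theta-Ae^\theta)\,\mathrm d\theta=\Gamma(n)A^{-n}$. Up to a constant, the marginal likelihood is then
$$
\ell_N(\sigma,f;x)=\mathbb E\prod_{i=1}^n\frac{f(\xi_i)e^{\sigma\varphi(\xi_i)}}{\int_Wf(s)e^{\sigma\varphi(s)}\,\mathrm ds}. \tag{1}
$$
As a function of $x$, this is the density of the probability measure $\mathbb EP_N^{\otimes n}$. For a prior $\Pi$ on $\sigma$, the posterior of $\sigma$ is proportional to $\ell_N(\sigma,f;x)\Pi(\mathrm d\sigma)$. The same integration gives, for continuous $g\ge0$,
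$$
\mathbb E\big[e^{-\mu_N(g)}\mid\sigma,x\big]=\frac{\ell_N(\sigma,f(1+g);x)}{\ell_N(\sigma,f;x)\prod_i(1+g(\xi_i))}. \tag{2}
$$
In particular, the posterior law of $\mu_N(W)$ is $\mathrm{Gamma}(n,1)$.

## 3 Convergence of posteriors under grid refinement

Constants $C$ may change from line to line but do not depend on $N$. Put $\gamma=\sigma/\sqrt{2\pi}$, so that $\sigma_c$ corresponds to $\gamma=2$. We use three standard tools.

*Kahane's inequality* (Kahane, 1985). Write $\mathcal E(X)=\exp(X-\tfrac12\operatorname{Var}X)$. Let $X,X'$ be centred Gaussian vectors with $\operatorname{Cov}X\le\operatorname{Cov}X'$ entrywise, and let $w_v\ge0$ be weights, not all zero. For the convex functions $F(t)=t^{-n}$ and $F(t)=e^{-t}$,
$$
\mathbb EF\Big(\sum_vw_v\mathcal E(X_v)\Big)\le\mathbb EF\Big(\sum_vw_v\mathcal E(X'_v)\Big).
$$

*The Markov property.* On a lattice square away from the boundary, $\varphi=D+H$, where $H$ is the harmonic extension of the values outside the square. The field $D$ is a Dirichlet field, meaning that it has precision $L$ and zero boundary values, and it is independent of the increments of $H$. The same holds for several disjoint squares and on a torus.

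*Potential theory* (Lawler and Limic, 2010, Chapters 4 and 6). The potential kernel of $L$ on $\mathbb Z^2$ satisfies $a(0)=0$ and $a(u)=(2\pi)^{-1}\log|u|+\text{const}+O(|u|^{-2})$. For simple random walk $R$ stopped on leaving the square,
$$
\operatorname{Cov}(D_u,D_v)=\mathbb E_u\,a(R_{\rm exit}-v)-a(u-v). \tag{3}
$$
A bounded harmonic function on a ball of radius $m$ has $j$th differences of order $m^{-j}$ on the concentric half ball. By duality this also holds in $L^2$ for a random harmonic function with bounded second moments.

Let $T_m$ be the pseudo-inverse of the Laplacian on the torus $\mathbb Z^2/m\mathbb Z^2$. Let $\rho$ run over the four maps generated by the reflections $v_1\mapsto1-v_1$ and $v_2\mapsto1-v_2$, and let $|\cdot|_N$ denote distance in $\mathbb Z^2/2N\mathbb Z^2$.

**Lemma 1.** *Uniformly for $|u|_\infty\le m/2$, we have $T_m(u)=(2\pi)^{-1}\log m-a(u)+O(1)$. Uniformly for $u,v\in V_N$,*
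$$
2\pi G_N(u,v)=\sum_\rho\log\frac{N}{1+|u-\rho v|_N}+O(1). \tag{4}
$$
*There are constants $\kappa_N$ and a continuous function $\tilde G$ on $(0,1)^2\times S$ such that*
$$
G_N(u,v)=\kappa_N-a(u-v)+\tilde G(\bar u,\bar v)+o(1), \tag{5}
$$
*uniformly for $\bar u$ in a compact subset of $(0,1)^2$ and $v\in V_N$.*

*Proof.* Let $p_t$ be the kernel of $e^{-tL}$ on $\mathbb Z^2$. Then
$$
T_m(u)-T_m(0)+a(u)=\int_0^\infty\sum_{j\in\mathbb Z^2\setminus\{0\}}\{p_t(u+mj)-p_t(mj)\}\,\mathrm dt .
$$
For $|u|_\infty\le m/2$, the integrand is $O(m^{-2})$ when $t\le m^2$ and $O(m^2t^{-2})$ when $t>m^2$. Substitute $t=m^2t'$. By the local central limit theorem and dominated convergence, the integral converges uniformly to a continuous function of $u/m$. Also
$$
T_m(0)=\int_0^{m^2}p_t(0)\,\mathrm dt+O(1)=(2\pi)^{-1}\log m+O(1).
$$
This proves the first claim. The method of images gives $G_N(u,v)=\sum_\rho T_{2N}(u-\rho v)$, and (4) follows. In the range of (5), the three terms with $\rho\ne\mathrm{id}$ have $|u-\rho v|_N\ge N/C$, so the expansion of $a$ gives (5). $\square$

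Let $M_N^\sigma$ be the measure that spreads the mass $e^{\sigma\varphi_v}/c_N(\sigma)$ uniformly over $C_v$, where
$$
c_N(\sigma)=\begin{cases}N^{2+\gamma^2/2},&\gamma<2,\\ N^4(\log N)^{-1/2},&\gamma=2,\\ N^{2\gamma}(\log N)^{-3\gamma/4},&\gamma>2.\end{cases}
$$
The variance of $\varphi$ is twice as large on the sides of $S$ as in the interior, and four times as large at the corners. The next lemma shows that the boundary is still negligible. Let $\Gamma_\delta$ be the set of points of $S$ within distance $\delta$ of $\partial S$.

**Lemma 2.** *For all $\sigma,\varepsilon>0$,*
$$
\lim_{\delta\to0}\limsup_{N\to\infty}\mathbb P\big(M_N^\sigma(\Gamma_\delta)>\varepsilon\big)=0 .
$$

*Proof.* Let $d_1$ and $d_2$ be the distances from $\bar v$ to the nearest vertical and horizontal sides of $S$. By (4),
$$
2\pi G_N(v,v)=\log N-\log\{d_1d_2\max(d_1,d_2)\}+O(1). \tag{6}
$$
The function $\{d_1d_2\max(d_1,d_2)\}^{-1/2}$ is integrable over $S$, so a first moment bound settles the case $\gamma\le1$. Assume $\gamma>1$ and fix $1<\beta<\min(\gamma,4/3)$.

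*Step 1: comparison with a tree.* Call a half-open dyadic square $Q$ of side $2^{-i}$, $i\ge1$, an interior, edge or corner square according as its closure touches no side, one side or two sides of $S$. Put $t(Q)=1,2,4$ in these three cases. Attach independent $N(0,t(Q)\log2)$ variables to the squares, and let $X(Q)$ be their sum over $Q$ and its ancestors.

Take $J=\lceil\log_2N\rceil$ and put $X_v=X(Q)$ for the square $Q$ of generation $J$ containing $\bar v$. Distinct cells give distinct squares. If $\bar u$ and $\bar v$ lie in the same square $Q$ of generation $i$, then at least $t(Q)$ of the maps $\rho$ satisfy $|u-\rho v|_N\le CN2^{-i}$. Hence (4) and (6) give
$$
\operatorname{Cov}(X_u,X_v)\le2\pi G_N(u,v)+C,\qquad\operatorname{Var}X_v=2\pi G_N(v,v)+O(1).
$$
Apply Kahane's inequality with $F(t)=e^{-t}$ to $\gamma X$ and to $\sigma\varphi$ plus an independent Gaussian constant. It shows that it suffices to prove the lemma with $\gamma X$ in place of $\sigma\varphi$.

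Put $V(Q)=2i\log2-X(Q)$ in generation $i$. Define $b_j=2^{j(2-\gamma)^2/2}$, $(j+1)^{-1/2}$ or $(j+1)^{-3\gamma/4}$ according as $\gamma<2$, $\gamma=2$ or $\gamma>2$. Then $c_N(\sigma)\asymp2^{2\gamma J}b_J$. We must therefore show that
$$
Z^*=b_J^{-1}\sum_Qe^{-\gamma V(Q)}
$$
is small in probability when $k_0$ is large, uniformly in $J\ge k_0$. Here the sum runs over the squares of generation $J$ that descend from non-interior squares of generation $k_0$.

*Step 2: interior squares.* Let $Z_j$ be the sum of $e^{-\gamma(V(Q)-V(Q_0))}$ over the descendants $Q$ of an interior square $Q_0$ after $j$ generations. We claim that
$$
\mathbb EZ_j^{\beta/\gamma}\le Cb_j^{\beta/\gamma}. \tag{7}
$$
For $\gamma<2$ this follows from $\mathbb EZ_j=b_j$ and Jensen's inequality.

For $\gamma\ge2$, note that $2V$ is a branching random walk in the boundary case on the interior squares. So $Z_j/b_j$ is tight, by Aïdékon and Shi (2014) for $\gamma=2$ and Madaule (2017) for $\gamma>2$. Choose $A$ with $\mathbb P(Z_j>Ab_j)\le1/4$ for all $j$.

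By Biggins (1977), the number of descendants after $l$ generations with $V-V(Q_0)\le l\log2$ is almost surely $2^{3l/2+o(l)}$. For large $l$ it thus exceeds $2^{1.4l}$ with probability at least $1/2$. Suppose that $\mathbb P(Z_j>2^{\gamma l}Ab_j)\ge2^{-1.4l}$ for such an $l$ and some $j$. By independence of the subtrees,
$$
\mathbb P(Z_{j+l}>Ab_j)\ge\tfrac12(1-e^{-1})>\tfrac14 ,
$$
which is impossible since $b_j\ge b_{j+l}$. Hence $\mathbb P(Z_j>2^{\gamma l}Ab_j)<2^{-1.4l}$ for all $j$ and all large $l$. As $\beta<1.4$, this proves (7).

*Step 3: edge and corner squares.* Let $\Omega_z$ be the event that $V\ge i\log2-z$ on all corner squares of generation $i$, for every $i$, and $V\ge-2z$ on all edge squares. Along each of the four chains of corner squares, $V$ is a random walk with drift $2\log2$. So the first requirement has probability tending to one as $z\to\infty$.

Every edge or corner square has two edge children, with $N(2\log2,2\log2)$ increments of $V$. Hence the sum of $e^{-V}$ over the edge tree growing from a given corner square is a martingale. Given corner values satisfying the first requirement, the maximal inequality shows that the second fails with probability at most $4\sum_{i\ge1}2^{-i}e^{-z}$. Thus $\mathbb P(\Omega_z)\to1$.

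Consider a corner square of generation $i$ with $V=y\ge i\log2-z$. By the many-to-one formula, the expected sum of $e^{-\beta V}$ over level $j$ of its edge tree, restricted to paths staying above $-2z$, is
$$
e^{-y}\,\mathbb E\Big[e^{-(\beta-1)(y+R_j)};\ \min_{l\le j}(y+R_l)\ge-2z\Big],
$$
where $R$ is a centred Gaussian random walk. We use the ballot estimate
$$
\mathbb P\Big(\min_{l\le j}R_l\ge-w,\ R_j+w\in[r,r+1]\Big)\le C(1+w)(1+r)j^{-3/2},\qquad w,r\ge0;
$$
see Shi (2015) for both facts. It bounds the expected sum by $C_z2^{-i/2}j^{-3/2}$. Summing over $i+j=k$ and adding the corner squares themselves gives
$$
\mathbb E\Big[\sum_{Q\text{ non-interior of generation }k}e^{-\beta V(Q)};\ \Omega_z\Big]\le C_zk^{-3/2}. \tag{8}
$$

*Step 4: summation.* Group the terms of $Z^*$ by their last non-interior ancestor, which is the square itself if it is non-interior. Condition on the variables of the non-interior squares. Use the subadditivity of $t\mapsto t^{\beta/\gamma}$, then (7) and (8). Since $b_{J-k}/b_J\le\{(J+1)/(J-k+1)\}^{3\gamma/4}$ and $3\beta/4<1$, we obtain
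$$
\mathbb E\big[(Z^*)^{\beta/\gamma};\Omega_z\big]\le C_z\sum_{k=k_0}^Jk^{-3/2}\Big(\frac{J+1}{J-k+1}\Big)^{3\beta/4}\le C_zk_0^{-1/2}.
$$
Let $k_0\to\infty$ and then $z\to\infty$. $\square$

**Lemma 3.** *For each $\sigma>0$, the measure $P_N$ converges in law to a random probability measure $P^{\sigma,f}$ on $W$. The limit almost surely charges every open set in the interior of $W$, and almost surely vanishes on any given Lebesgue null set. Moreover:*

*(a) If $\sigma\le\sigma_c$, then $P^{\sigma,f}$ has no atoms.*

*(b) If $\sigma>\sigma_c$ and $\alpha=\sigma_c/\sigma$, then $P^{\sigma,f}$ is distributed as $\sum_kp_k\delta_{s_k}$. The weights $(p_k)$ have the Poisson–Dirichlet law $\mathrm{PD}(\alpha,0)$. They are independent of the points $s_k$, which are conditionally independent draws from $P^{\sigma_c,f^\alpha}$.*

*(c) For every square $B\subseteq S$, the sequence $\log M_N^\sigma(B)$ is tight.*

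*Proof.* Decompose $\varphi=D+H$ on $\{2,\dots,N-2\}^2$. The field $2D$ is the discrete Gaussian free field in the normalization of Biskup and Louidor. The measures $c_N(\sigma)^{-1}\sum_ve^{\sigma D_v}\delta_{v/N}$ converge in law, vaguely on $(0,1)^2$, to the following limits $M_D^\sigma$.

- For $\sigma<\sigma_c$, the limit is a Gaussian multiplicative chaos with a positive continuous deterministic weight (Rhodes and Vargas, 2014, Theorem 5.12 and Appendix B).
- For $\sigma=\sigma_c$, it is a constant multiple of the critical chaos $Z^D$ (Biskup, Gufler and Louidor, 2024, Corollary 2.5).
- For $\sigma>\sigma_c$, it is a constant multiple of $\sum_kq_k\delta_{s_k}$, where, given $Z^D$, the pairs $(q_k,s_k)$ form a Poisson process with intensity $q^{-1-\alpha}\mathrm dq\,Z^D(\mathrm ds)$ (Biskup and Louidor, 2018, Theorem 2.6).

The first two limits have no atoms, have full support and vanish almost surely on any given null set; for $Z^D$ see Biskup and Louidor (2020, Theorem 2.1). The third inherits the last two properties.

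Let $H^0$ be the value of $H$ at a central site. It is an average of boundary values of $\varphi$ with weights $O(1/N)$, so it has bounded variance by (4). The covariance of $H-H^0$ is the difference of the corresponding covariances for $\varphi$ and $D$. By (3), (5) and Donsker's theorem, it converges locally uniformly. The difference estimates give $\operatorname{Var}(H_u-H_v)\le C|\bar u-\bar v|^2$ on compact sets. Hence $H-H^0$ converges in law, locally uniformly, to a continuous Gaussian field $H_\infty$, and it is independent of $D$.

It follows that $e^{-\sigma H^0}M_N^\sigma$ converges in law, vaguely on $(0,1)^2$, to $M^\sigma=e^{\sigma H_\infty}M_D^\sigma$. By Lemma 2 and the tightness of $H^0$, the limit is finite and the convergence is weak on $S$. Since $M^\sigma(\partial W)=0$, we may restrict to $W$, multiply by $f$ and normalize. This proves everything except (b).

For (b), multiplying each mass $q_k$ by $f(s_k)e^{\sigma H_\infty(s_k)}$ multiplies the Poisson intensity by $f^\alpha e^{\sigma_cH_\infty}$. The intensity thus becomes a constant multiple of $q^{-1-\alpha}\mathrm dq\,f(s)^\alpha M^{\sigma_c}(\mathrm ds)$. Normalizing gives (b). $\square$

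We come to the Harnack inequality. Put
$$
w_v=\int_{C_v\cap W}f(s)\,\mathrm ds,\qquad p(v)=\frac{w_ve^{\sigma\varphi_v}}{\sum_{v'}w_{v'}e^{\sigma\varphi_{v'}}}.
$$
For multiplicities $k_1,\dots,k_r\ge1$ with sum $n$, and sites $\mathbf u=(u_1,\dots,u_r)$, define
$$
\Lambda_N(\mathbf u)=\mathbb E\prod_{j=1}^rp(u_j)^{k_j}.
$$
If $x$ has $k_j$ points in the cell $C_{u_j}$ for each $j$, then
$$
\ell_N(\sigma,f;x)=(1+o(1))N^{2n}\Lambda_N(\mathbf u). \tag{9}
$$
The factor $1+o(1)$ does not depend on $\sigma$ and is locally uniform in $x$.

**Lemma 4.** *Let $\eta_1,\dots,\eta_r$ be distinct interior points of $W$, and let $\varepsilon,\sigma_0>0$. There are $\delta>0$ and $N_0$ such that*
$$
\Lambda_N(\mathbf u')\le e^\varepsilon\Lambda_N(\mathbf u)
$$
*whenever $N\ge N_0$, $\sigma\le\sigma_0$, and $\bar u_j$ and $\bar u_j'$ are within distance $\delta$ of $\eta_j$ for all $j$.*

*Proof.* We deform the lattice so that $\mathbf u$ is carried to $\mathbf u'$. The deformation has defects along which the covariance changes by an amount of order one. We place these defects at random, so that on average they carry little mass.

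*Step 1: the deformation.* Fix $\varrho>0$ such that the discs of radius $4\varrho$ about the $\eta_j$ are disjoint and lie in the interior of $W$. Let $\chi_j$ be a Lipschitz function with values in $[0,1]$, equal to one within distance $\varrho$ of $\eta_j$ and to zero beyond distance $2\varrho$. Let $U$ be uniform on $[0,1)^2$ and independent of $\varphi$, and define
$$
t(v)=\sum_j\chi_j(\bar v)(u_j'-u_j),\qquad\psi(v)=v+\lfloor t(v)+U\rfloor ,
$$
with integer parts taken coordinatewise. The function $t$ has Lipschitz constant at most $C\delta$, so
$$
|\psi u-\psi v-(u-v)|_\infty\le C\delta|u-v|_\infty+1. \tag{10}
$$

Call $v$ *good* if $\psi-\mathrm{id}$ is constant on $\{u:|u-v|_\infty\le\delta^{-1/2}\}$, and let $B$ be the set of the remaining sites. If $v\in B$, then a coordinate of $t(v)+U$ lies within $C\sqrt\delta$ of an integer. Therefore
$$
\mathbb P(v\in B)\le C\sqrt\delta\quad\text{for every }v. \tag{11}
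$$

Take $\delta$ small and then $N$ large. For every value of $U$, each $u_j$ is good and $\psi u_j=u_j'$. The map $\psi$ moves only cells lying well inside $W$. By (10), each fibre of $\psi$ has diameter at most one in the maximum norm, and so has at most four elements. The fibre containing a good site is a singleton.

*Step 2: the covariance.* Consider the difference $a(\psi u-\psi v)-a(u-v)$.

- If $|u-v|_\infty>\delta^{-1/2}$, it is $O(\sqrt\delta)$, by (10) and the expansion of $a$.
- If $|u-v|_\infty\le\delta^{-1/2}$ and one of $u,v$ is good, it is zero.
- It is always $O(1)$, because $1+|\psi u-\psi v|\asymp1+|u-v|$.

Combining this with (5) and the continuity of $f$ gives
$$
\begin{gathered}
|G_N(\psi u,\psi v)-G_N(u,v)|\le\omega+C1_B(u)1_B(v),\\
|G_N(\psi v,\psi v)-G_N(v,v)|\le\omega,\qquad|\log(w_{\psi v}/w_v)|\le\omega .
\end{gathered} \tag{12}
$$
Here and below we consider only sites with $w_v>0$. The number $\omega=\omega(\delta,N)$ is deterministic, and $\lim_{\delta\to0}\limsup_N\omega=0$.

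*Step 3: comparison.* The Cameron–Martin formula gives $\Lambda_N(\mathbf u)=A(\mathbf u)\,\mathbb EZ(\mathbf u)^{-n}$, where
$$
A(\mathbf u)=\prod_jw_{u_j}^{k_j}\exp\Big\{\frac{\sigma^2}2\sum_{i,j}k_ik_jG_N(u_i,u_j)\Big\},\qquad Z(\mathbf u)=\sum_ve_v(\mathbf u)\mathcal E(\sigma\varphi_v),
$$
$$
e_v(\mathbf u)=w_v\exp\Big\{\sigma^2\sum_jk_jG_N(u_j,v)+\frac{\sigma^2}2G_N(v,v)\Big\}.
$$
Since the $u_j$ are good, (12) gives $A(\mathbf u')\le e^{C\omega}A(\mathbf u)$ and $e_{\psi v}(\mathbf u')\ge e^{-C\omega}e_v(\mathbf u)$. The description of the fibres then yields
$$
Z(\mathbf u')\ge e^{-C\omega}\sum_v4^{-1_B(v)}e_v(\mathbf u)\,\mathcal E(\sigma\varphi_{\psi v}).
$$

Fix $U$, and let $\mathcal N_0,\mathcal N_1$ be independent standard normal variables, independent of $\varphi$. By (12), the covariance of $(\varphi_{\psi v})$ is entrywise at most that of $(\varphi_v+\sqrt\omega\,\mathcal N_0+\sqrt C\,1_B(v)\mathcal N_1)$. Put $\Theta=\mathcal E(\sigma\sqrt C\mathcal N_1)/4$, and let $b\in[0,1]$ be the fraction of $Z(\mathbf u)$ contributed by the sites in $B$. Kahane's inequality with $F(t)=t^{-n}$ gives
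$$
\mathbb EZ(\mathbf u')^{-n}\le e^{C\omega}\,\mathbb E\big[Z(\mathbf u)^{-n}(1-b+b\Theta)^{-n}\mid U\big].
$$
By convexity, $(1-b+b\Theta)^{-n}\le1+b\Theta^{-n}$. The variable $\Theta$ is independent of $(\varphi,U)$, and $\mathbb E\Theta^{-n}\le C$. Finally we average over $U$. By (11), $\mathbb E[b\mid\varphi]\le C\sqrt\delta$, so
$$
\Lambda_N(\mathbf u')\le e^{C\omega}(1+C\sqrt\delta)\,\Lambda_N(\mathbf u).
$$
All constants are uniform in $\sigma\le\sigma_0$. $\square$

The constants in Lemma 4 deteriorate as $\sigma_0$ grows. The following bound, proved by a different comparison, allows priors with unbounded support.

**Lemma 5.** *Let the points of $x$ be distinct. There are $C$ and $N_0$, depending only on $x$ and $W$, such that for all $N\ge N_0$, all $\sigma>0$ and all $f$,*
$$
\ell_N(\sigma,f;x)\le C\Big(\frac{\max f}{\min f}\Big)^n\min(1,\sigma^{1-n}).
$$

*Proof.* Let $C_{u_i}$ be the cell containing $\xi_i$. Choose a multiple $m\asymp N$ of 16 such that the lattice squares $B_i^+=u_i+[-m/2,m/2]^2$ are disjoint and their cells lie in a fixed compact subset of the interior of $W$. Put $B_i=u_i+[-m/8,m/8]^2$ and $B=\bigcup_iB_i$. By (1), it suffices to show that
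$$
\mathbb E\Phi(\varphi)\le CN^{-2n}\min(1,\sigma^{1-n}),\qquad\text{where }\ \Phi(y)=\frac{\prod_ie^{\sigma y_{u_i}}}{(\sum_{v\in B}e^{\sigma y_v})^n}.
$$
Note that $\Phi$ is unchanged when a constant is added to $y$.

*Step 1: domination by independent fields.* Up to an additive constant, $\varphi=D_i+h$ on $B_i^+$. Here the $D_i$ are independent Dirichlet fields, and $h$ is independent of them, harmonic inside each square, and normalized by $h(u_1)=0$. Now identify opposite sides of $B_i^+$ to form a torus. The free field on this torus is, up to a constant, $D_i+h_i'$, with $h_i'$ harmonic inside the square and $h_i'(u_i)=0$. We take the $h_i'$ independent of each other and of the $D_i$.

Subtracting variances of increments, by Lemma 1 and (3), shows that $h$ and $h_i'$ have bounded variances on $u_i+[-3m/8,3m/8]^2$. Their $j$th differences on $u_i+[-m/4,m/4]^2$ are therefore $O(m^{-j})$ in $L^2$. Let $\chi_i$ be a smooth cutoff on scale $m$, supported in the latter square and equal to one on $B_i$.

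Let $\zeta_i$ be further independent centred Gaussian fields on the tori, with covariance $K=m^2(I+m^2L)^{-3}$. By Fourier summation, their values are $O(1)$ and their first differences $O(m^{-1})$ in $L^2$. The difference estimates for $j\le3$ show that
$$
A=1+\sum_i\mathbb E\langle\chi_ih,K^{-1}\chi_ih\rangle\le C .
$$
For vectors $t_i$ supported on $B_i$, the Cauchy–Schwarz inequality gives
$$
\operatorname{Var}\sum_i\langle t_i,h\rangle\le A\sum_i\langle t_i,Kt_i\rangle .
$$
Put $y_i=h_i'+\sqrt A\,\zeta_i$ and $\tau_i=D_i+y_i$. Let $\Sigma_0$, $\Sigma$ and $\Sigma'$ be the covariance matrices on $B$ of $(D_i)$, $(D_i+h)$ and $(\tau_i)$. We have shown that $\Sigma_0\le\Sigma\le\Sigma'$ as quadratic forms.

The form $\langle y,\Sigma_0^{-1}y\rangle$ is the least Dirichlet energy of an extension of $y$ that vanishes on the boundaries of the $B_i^+$. Hence
$$
\log\frac{\det\Sigma'}{\det\Sigma}\le\operatorname{tr}\{\Sigma_0^{-1}(\Sigma'-\Sigma_0)\}\le\sum_i\mathbb E\langle\chi_iy_i,L\chi_iy_i\rangle\le C .
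$$
Since $\Sigma\le\Sigma'$, the density of $N(0,\Sigma)$ is at most $(\det\Sigma'/\det\Sigma)^{1/2}$ times that of $N(0,\Sigma')$. Thus $\mathbb E\Phi(\varphi)\le C\,\mathbb E\Phi(\tau)$, with $C$ independent of $\sigma$.

*Step 2: evaluation.* Put $Z_i=\sum_{v\in B_i}e^{\sigma\tau_i(v)}$ and $q_i=e^{\sigma\tau_i(u_i)}/Z_i$. For $n\ge2$,
$$
\Phi(\tau)=\prod_iq_i\cdot\prod_i\frac{Z_i}{\sum_jZ_j}\le\prod_iq_i\cdot\prod_{i<n}\exp\Big\{-\frac{|\log Z_i-\log Z_n|}{n-1}\Big\}.
$$
The constant Fourier mode of $\zeta_i$ is an independent standard normal variable. It does not affect $q_i$, and it shifts $\log Z_i$ by $\sigma\sqrt A$ times its value. Integrating out these modes gives
$$
\mathbb E\Phi(\tau)\le C\min(1,\sigma^{1-n})\prod_i\mathbb Eq_i ,
$$
and this is trivially true for $n=1$.

The increments of $\tau_i$ are stationary on the torus. So $\mathbb Eq_i$ is unchanged when $u_i$ and $B_i$ are translated together. Let $B_i'=u_i+[-m/16,m/16]^2$. Each translate of $B_i$ centred in $B_i'$ contains $B_i'$, so the corresponding translates of $q_i$ sum to at most one. Hence $\mathbb Eq_i\le1/|B_i'|\le CN^{-2}$. $\square$

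**Theorem 1.** *For every $\sigma>0$, the likelihood $\ell_N(\sigma,f;x)$ converges to a positive continuous limit $\ell(\sigma,f;x)$, locally uniformly on the set of $n$-tuples of distinct interior points of $W$. On this set, $\ell$ is the density of $\mathbb E(P^{\sigma,f})^{\otimes n}$. If $\sigma>\sigma_c$ and $\alpha=\sigma_c/\sigma$, then*
$$
\ell(\sigma,f;x)=\alpha^{n-1}\,\ell(\sigma_c,f^\alpha;x). \tag{13}
$$

*Proof.* Fix $x$ and $\varepsilon>0$. By Lemma 4 and (9), there is a cube $Q\subset W^n$ centred at $x$ such that, for all large $N$ and all $x'\in Q$,
$$
e^{-\varepsilon}\le\frac{|Q|\,\ell_N(\sigma,f;x')}{\mathbb EP_N^{\otimes n}(Q)}\le e^\varepsilon .
$$
By Lemma 3, the denominator converges to $\mathbb E(P^{\sigma,f})^{\otimes n}(Q)>0$. Since $\varepsilon$ is arbitrary, $\ell_N$ converges at $x$ to a positive finite limit. The same inequalities give local uniformity and continuity. Integrating over cubes identifies $\ell$ as the stated density.

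Let $\sigma>\sigma_c$ and use the representation in Lemma 3(b). The points $s_k$ are distinct, because $P^{\sigma_c,f^\alpha}$ has no atoms. So $n$ draws from $P^{\sigma,f}$ are distinct exactly when they select $n$ different indices $k$. For $\mathrm{PD}(\alpha,0)$ weights this has probability $\prod_{j=1}^{n-1}(j\alpha/j)=\alpha^{n-1}$ (Pitman, 2006, Chapter 3). Given this event, the draws have law $\mathbb E(P^{\sigma_c,f^\alpha})^{\otimes n}$. Thus (13) holds almost everywhere, and by continuity everywhere. $\square$

**Theorem 2.** *Let $x$ consist of $n$ distinct interior points of $W$. Let $\Pi$ be a non-zero measure on $(0,\infty)$, possibly improper, with*
$$
\int\min(1,\sigma^{1-n})\,\Pi(\mathrm d\sigma)<\infty. \tag{14}
$$
*Then the posterior is proper for all large $N$, and the following statements hold.*

*(a) The posterior of $\sigma$ converges in total variation to the probability measure proportional to $\ell(\sigma,f;x)\Pi(\mathrm d\sigma)$.*

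*(b) For each $\sigma$, the conditional posterior of $\mu_N$ converges weakly to the law of a finite random measure $\mu^{\sigma,f}$ on $W$. The joint posterior of $(\sigma,\mu_N)$ converges weakly to the corresponding mixture.*

*(c) For each $\sigma\le\sigma_c$ and Lebesgue almost every $x$, the measure $\mu^{\sigma,f}$ almost surely has no atoms.*

*(d) For $\sigma>\sigma_c$ and $\alpha=\sigma_c/\sigma$,*
$$
\mu^{\sigma,f}\overset{d}{=}\sum_{i=1}^n\Delta_i\delta_{\xi_i}+\sum_kq_k\delta_{s_k}. \tag{15}
$$
*Here the $\Delta_i$ are independent $\mathrm{Gamma}(1-\alpha,1)$ variables, independent of the second sum. Given a random measure $\nu$ distributed as $\mu^{\sigma_c,f^\alpha}$, the pairs $(q_k,s_k)$ form a Poisson process with intensity*
$$
\frac{\alpha}{\Gamma(1-\alpha)}\,q^{-1-\alpha}e^{-q}\,\mathrm dq\,\nu(\mathrm ds).
$$

*Proof.* Propriety and (a) follow from Theorem 1, Lemma 5 and dominated convergence.

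For (b), the conditional posteriors of $\mu_N$ are tight, because $W$ is compact and the total mass has a fixed law. By (2) and Theorem 1, their Laplace functionals converge. So the laws converge, and
$$
\mathbb Ee^{-\mu^{\sigma,f}(g)}=\frac{\ell(\sigma,f(1+g);x)}{\ell(\sigma,f;x)\prod_i(1+g(\xi_i))}. \tag{16}
$$
Joint convergence follows from (a) and bounded convergence.

For (c), write $P=P^{\sigma,f}$, and note that $P^{\sigma,f(1+g)}=(1+g)P/P(1+g)$. Since $P$ has no atoms, $n$ draws from $P$ have joint density $\ell(\sigma,f;\cdot)$. Hence, for almost every $x$ and all $g$ in a countable dense set, the right side of (16) is the conditional expectation of $P(1+g)^{-n}$ given that the draws equal $x$. This is the Laplace functional of $P$, under its conditional law, multiplied by an independent $\mathrm{Gamma}(n,1)$ variable. Lemma 3(a) now gives (c).

For (d), substitute (13) in (16). Then apply (16) at $\sigma_c$, with baseline $f^\alpha$ and test function $(1+g)^\alpha-1$. This gives
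$$
\mathbb Ee^{-\mu^{\sigma,f}(g)}=\prod_i(1+g(\xi_i))^{-(1-\alpha)}\;\mathbb E\exp\{-\nu((1+g)^\alpha-1)\}.
$$
Since
$$
(1+g)^\alpha-1=\frac\alpha{\Gamma(1-\alpha)}\int_0^\infty(1-e^{-qg})q^{-1-\alpha}e^{-q}\,\mathrm dq ,
$$
this is the Laplace functional of the right side of (15). $\square$

**Remark 1.** For constant $f$, formula (13) says that the limiting likelihood on $[\sigma_c,\infty)$ is $(\sigma_c/\sigma)^{n-1}\ell(\sigma_c,1;x)$. So the tail condition in (14) is also necessary for the limit to be proper. Given $\nu$, the second sum in (15) is a generalized gamma measure in the sense of Brix (1999). The form of (15) is that of the posterior of a Pitman–Yor process (Pitman, 2006), here with a random base measure.

**Remark 2.** Suppose that $f=f_\beta=\exp(z\beta^{\mathsf T})$ for continuous covariates $z$. The constant in Lemma 5 does not depend on $f$. So Theorem 2 holds jointly for $(\beta,\sigma)$ under any non-zero prior that integrates $(\max f_\beta/\min f_\beta)^n\min(1,\sigma^{1-n})$. This includes a Gaussian prior on $\beta$ with any proper prior on $\sigma$. Above $\sigma_c$ the limiting likelihood is $\alpha^{n-1}\ell(\sigma_c,f_{\alpha\beta};x)$, so the positions of the points carry information only about $\beta/\sigma$.

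The assumption of distinct points in Theorem 2 matters, as the next result shows. Ties arise in practice when coordinates are rounded or when several cases share an address.

**Theorem 3.** *Suppose that the $n$ points of $x$ occupy only $r<n$ distinct interior locations. Let $\int\min(1,\sigma^{1-r})\,\Pi(\mathrm d\sigma)<\infty$ and $\Pi((\sigma_c,\infty))>0$. Then the posterior is proper for all large $N$, and the posterior probability of $\{\sigma>\sigma_c\}$ tends to one.*

*Proof.* Let the locations be $\eta_j$, with multiplicities $k_j$ and cells $C_{u_j}$. By (9), the posterior of $\sigma$ is proportional to $I_N(\sigma)\Pi(\mathrm d\sigma)$, where $I_N(\sigma)=N^{2r}\Lambda_N(\mathbf u)$. Since $p(v)\le1$, Lemma 5 applied to the $r$ distinct locations gives $I_N(\sigma)\le C\min(1,\sigma^{1-r})$. This proves propriety.

Fix $\sigma$. By Lemma 4 there are small disjoint squares $B_j$ centred at the $\eta_j$ such that, for large $N$,
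$$
I_N(\sigma)\asymp\mathbb E\prod_j\sum_{\bar v\in B_j}p(v)^{k_j}. \tag{17}
$$
Suppose first that $\sigma\le\sigma_c$. Some $k_j$ is at least two, so the right side of (17) is at most $\mathbb E\max_vp(v)$. This tends to zero, because $P_N$ converges in law to a measure without atoms.

Suppose next that $\sigma>\sigma_c$. Then $c_N(k\sigma)=c_N(\sigma)^k$ for every integer $k\ge1$. The $j$th sum in (17) is therefore at least a positive constant times $M_N^{k_j\sigma}(B_j')/M_N^\sigma(S)^{k_j}$, where $B_j'$ is a smaller concentric square. By Lemma 3(c), these ratios are bounded away from zero in probability. Hence $\liminf_NI_N(\sigma)>0$.

By dominated convergence, $\int_{\sigma\le\sigma_c}I_N\,\mathrm d\Pi\to0$. By Fatou's lemma, $\int_{\sigma>\sigma_c}I_N\,\mathrm d\Pi$ stays bounded away from zero. $\square$

Sørbye and Rue (2014) propose to standardize an intrinsic prior by its generalized variance $v_N$, the geometric mean of the values $G_N(v,v)$. One then places a fixed prior on $\tilde\sigma=\sigma\sqrt{v_N}$. For the first-order model in the plane, this has the following effect.

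**Corollary 1.** *Let $x$ consist of distinct interior points, and give $\tilde\sigma$ a proper prior that does not depend on $N$. Then the posterior of $\tilde\sigma$ converges in total variation to its prior. The posterior of $\mu_N$ converges weakly to the law of $\Delta\,f(s)\,\mathrm ds/\int_Wf$, where $\Delta\sim\mathrm{Gamma}(n,1)$.*

*Proof.* By (6), $v_N\to\infty$, so $\sigma=\sigma_N\to0$ for each fixed $\tilde\sigma$. For continuous $g$, (4), (6) and dominated convergence show that the first two moments of $M_N^{\sigma_N}(g1_W)$ tend to $\int_Wg$ and its square. Thus $P_N$ converges in probability to $f(s)\,\mathrm ds/\int_Wf$.

Lemma 4 is uniform in $\sigma\le1$, so the proof of Theorem 1 gives
$$
\ell_N(\sigma_N,f;x)\to\prod_if(\xi_i)\Big/\Big(\int_Wf\Big)^n .
$$
This limit does not depend on $\tilde\sigma$. Both claims now follow from Lemma 5, dominated convergence and (2). $\square$

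## 4 Example

Waagepetersen (2004) analysed $n=126$ Scots pine saplings with $W=S$, a constant baseline, and a prior density proportional to $\sigma^{-1}$ on $[0.001,10]$. Consider the same design and prior density, with the exponentially correlated field replaced by the intrinsic autoregression. The parameter $\sigma$ is now the scale of the autoregression rather than a marginal standard deviation. The critical value is $\sigma_c\approx5.01$, which corresponds to the precision $1/(8\pi)\approx0.040$. The following statements are exact and need no simulation.

For any 126 distinct interior positions, Theorem 2 shows that the posterior converges under refinement. Conditionally on $\sigma>\sigma_c$, the limiting density is proportional to $\sigma^{-126}$ on $(\sigma_c,10]$. The positions determine how much probability this range receives, but not how it is distributed within the range.

The upper truncation of the prior can be dropped, since (14) still holds. Conditionally on $\sigma>\sigma_c$, the index $\alpha$ then has the $\mathrm{Beta}(125,1)$ distribution. The atoms $\Delta_i$ in (15) carry an expected total mass of $126\,\mathbb E(1-\alpha)=1$, out of an expected intensity mass of 126.

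If one sapling is recorded twice, Theorem 3 shows that the posterior probability of $\sigma>\sigma_c$ tends to one, however regular the rest of the pattern may be. If the points are distinct and a proper prior is placed on the standardized scale $\tilde\sigma$, Corollary 1 shows that the limit is the posterior of a homogeneous Poisson process, however clustered the pattern may be.

Thus, for the first-order intrinsic autoregression, it is the prior on the unstandardized precision that should be held fixed when grids are compared. Ties in the data should be examined before the grid is refined.
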